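\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round,semicolon,authoryear]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\Span}{span}

\title{A Short Proof of Existence and Uniqueness\\ of Proper Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ovcharov showed that if the directional derivative of an entropy is represented by an integrable function, then at a quasi-interior point of the prediction cone this function is the only integrable subgradient. We prove this theorem and the accompanying existence criterion in a few lines, directly from the definitions and under the original hypotheses. The entropy is differentiated only along nonnegative directions, and no result of convex analysis is used. The same argument describes all the subgradients and replaces the quasi-interior assumption by a condition that is necessary and sufficient. We illustrate the condition with quadratic entropy, and with Shannon entropy on a cone where the scoring rule is unique although the quasi-interior is empty.
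\end{abstract}

\noindent\textbf{\textit{Keywords:}} proper scoring rule, entropy, subgradient, directional derivative, quasi-interior, normal cone.

\section{Introduction}

Proper scoring rules reward forecasters for reporting the distributions they believe. Each such rule determines an entropy, and it is natural to ask when the entropy determines the rule. \citet{O15} answered this question for prediction sets that may have no interior. In this paper we give a simpler proof of that answer.

\subsection{Definitions}

Fix a measure space $(\Omega,\mathcal A,\mu)$, and identify functions that agree $\mu$-almost everywhere. A \emph{prediction set} $\cP$ is a convex set of probability densities with respect to $\mu$. A measurable $f:\Omega\to\R$ is \emph{$\cP$-integrable} if $fp\in L^1(\mu)$ for every $p\in\cP$. These functions form a vector space $\cL(\cP)$, which is paired with $\Span\cP$ by
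\[
  p\cdot f=\int_\Omega pf\,d\mu .
\]
A \emph{scoring rule} is a map $S:\cP\to\cL(\cP)$. It is \emph{proper} if $p\cdot S(q)\le p\cdot S(p)$ for all $p,q\in\cP$, and its \emph{entropy} is then $\Phi(p)=p\cdot S(p)$. See \citet{GR} and \citet{WZ} for surveys.

\subsection{Motivation and Scope of the Paper}

By the work of \citet{McC} and \citet{HB}, proper scoring rules are the subgradients of sublinear functions on the cone generated by $\cP$. \citet[Theorems 3.1 and 3.2]{O15} gave a criterion for such a subgradient to exist and a sufficient condition for it to be unique. These are the two results we reprove. The two further theorems in Section 3 of that paper, on open cones in normed spaces, are quoted there from textbooks and are not our subject.

The classical argument for uniqueness compares a subgradient with the derivative along a pair of opposite directions $\pm h$ \citep[Chapter I, Proposition 5.3]{ET}. It does not apply as it stands, because Ovcharov's hypothesis prescribes the derivative only along elements of the cone, and no two of these are opposite. The original proof therefore passes to signed directions. It develops the directional derivative from the monotonicity of slopes of convex functions, asserts that the derivative is linear on the space of two-sided directions, and invokes uniqueness of tangents in one dimension. The linearity requires a further computation, which we record in Appendix \ref{app: facts}. The later version for general convex domains \citep[Section 5]{O18} prescribes the derivative along all feasible directions from the outset.

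Our proof omits the passage to signed derivatives altogether. One use of subadditivity expresses the derivative as an infimum, from which the existence criterion can be read off. For uniqueness, we subtract the two candidate subgradients \emph{before} turning to signed directions. The entropy then drops out, and what remains is a linear functional that attains its maximum over the cone at the given point.

The ingredients have well-known antecedents. The description of subgradients by directional derivatives is classical \citep[Theorem 23.2]{Rock}. The infimum \eqref{eq: inf} below is a device from proofs of the Hahn--Banach theorem by minimal sublinear functionals, an approach associated with K\"onig and with \citet{Sim}. Normal cones are a standard tool for quasi-interior and non-support points \citep{BL,Ver}, and Theorem \ref{thm: all} is an analogue of the usual formula ``gradient plus normal cone''. Our contribution is the short arrangement of the proof and the sharp form of the uniqueness condition in this setting.

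Section \ref{sect: not} fixes the notation, Section \ref{sect: main} states the results, and Section \ref{sect: appl} treats two entropies. Section \ref{sect: conc} concludes. The proofs of the theorems are in Appendix \ref{app: proofs} and depend on nothing beyond the definitions.

\section{Notation and Preliminaries}\label{sect: not}

The \emph{prediction cone} is $\cP^+=\{\lambda p \mid \lambda>0,\ p\in\cP\}$. It is closed under addition because $\cP$ is convex. A function $\Phi:\cP^+\to\R$ is \emph{sublinear} if
\[
  \Phi(\lambda p)=\lambda\Phi(p),\qquad \Phi(p+r)\le\Phi(p)+\Phi(r)
\]
for all $p,r\in\cP^+$ and $\lambda>0$. A \emph{$\cP$-integrable subgradient} of $\Phi$ at $q\in\cP^+$ is a function $s\in\cL(\cP)$ such that
\[
  p\cdot s\le\Phi(p)\quad\text{for all } p\in\cP^+,\qquad q\cdot s=\Phi(q).
\]
Thus a scoring rule $S$ is proper with entropy $\Phi|_{\cP}$ exactly when $S(q)$ is such a subgradient at every $q\in\cP$.

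For $p,q\in\cP^+$, the \emph{right directional derivative} is
\begin{equation}\label{eq: der}
  \Phi_+'(p,q)=\lim_{t\to0^+}\frac{\Phi(q+tp)-\Phi(q)}{t}.
\end{equation}
The existence of this limit in $\R\cup\{-\infty\}$ will be part of the proof.

The set of \emph{two-sided directions} at $q\in\cP^+$ and its \emph{annihilator} are
\begin{align*}
  \cO(q)&=\{h\in\Span\cP \mid q+\epsilon h,\ q-\epsilon h\in\cP^+\text{ for some }\epsilon>0\},\\
  \cO(q)^\perp&=\{f\in\cL(\cP)\mid h\cdot f=0\text{ for all }h\in\cO(q)\}.
\end{align*}
By convexity of $\cP^+$, this is the same $\cO(q)$ as in \citet{O15}, where $q$ is called \emph{quasi-interior} if $\cO(q)^\perp=\{0\}$. Finally, the \emph{normal cone} at $q$ is
\[
  \cN(q)=\{f\in\cL(\cP)\mid p\cdot f\le0\text{ for all }p\in\cP^+,\ \ q\cdot f=0\}.
\]

\section{Main Results}\label{sect: main}

Throughout this section, $\cP$ is any prediction set, $\Phi:\cP^+\to\R$ is sublinear, and $q\in\cP^+$. We begin with existence.

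\begin{thm}[Ovcharov]\label{thm: exist}
A function $s\in\cL(\cP)$ is a $\cP$-integrable subgradient of $\Phi$ at $q$ if and only if
\begin{equation}\label{eq: crit}
  p\cdot s\le\Phi_+'(p,q)\quad\text{for all }p\in\cP^+,\text{ with equality for }p=q.
\end{equation}
In particular, $\Phi$ has a $\cP$-integrable subgradient at $q$ if and only if some $s\in\cL(\cP)$ satisfies \eqref{eq: crit}.
\end{thm}

The main theorem concerns the case where equality holds for every $p$.

\begin{thm}[Ovcharov]\label{thm: uniq}
Suppose that $\cO(q)^\perp=\{0\}$ and that $q^*\in\cL(\cP)$ satisfies
\begin{equation}\label{eq: rep}
  p\cdot q^*=\Phi_+'(p,q)\quad\text{for all }p\in\cP^+.
\end{equation}
Then $q^*$ is a $\cP$-integrable subgradient of $\Phi$ at $q$, and there is no other.
\end{thm}

Our proof also shows what happens at points that are not quasi-interior.

\begin{thm}\label{thm: all}
Suppose that $q^*\in\cL(\cP)$ satisfies \eqref{eq: rep}. Then the set of $\cP$-integrable subgradients of $\Phi$ at $q$ is $q^*+\cN(q)$. In particular, the subgradient is unique if and only if $\cN(q)=\{0\}$.
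\end{thm}

Consequently, if \eqref{eq: rep} holds with $q^*=S(q)$ for every $q\in\cP$, the proper scoring rules with entropy $\Phi$ are precisely the maps $q\mapsto S(q)+n(q)$ with $n(q)\in\cN(q)$. Whether there is only one then depends on $\cP$ alone.

\section{Applications}\label{sect: appl}

The applications of Theorem \ref{thm: uniq} in \citet{O15} are unaffected by the change of proof. Here we give two applications of Theorem \ref{thm: all}.

\subsection{Shannon Entropy}

We show that uniqueness may hold everywhere on a cone without quasi-interior points. Take $\Omega=[0,1]$ with Lebesgue measure. Let $\cP^+$ consist of the polynomials that are strictly positive on $[0,1]$ and have positive leading coefficient, and let $\cP$ be its elements of integral one. Then $\cP$ is convex and $\cL(\cP)=L^1[0,1]$. Set
\[
  S(q)=\ln\frac{q}{q\cdot1},\qquad \Phi(p)=p\cdot S(p).
\]
Clearly $\Phi$ is homogeneous of degree one. Gibbs' inequality $p\cdot S(q)\le\Phi(p)$ gives
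\[
  \Phi(p+r)=p\cdot S(p+r)+r\cdot S(p+r)\le\Phi(p)+\Phi(r),
\]
so $\Phi$ is sublinear. Each element of $\cP^+$ is bounded and bounded away from zero, so we may differentiate under the integral sign:
\[
  \Phi_+'(p,q)=p\cdot(\ln q+1)-(p\cdot1)\bigl(\ln(q\cdot1)+1\bigr)=p\cdot S(q).
\]

Fix $q\in\cP^+$. If $h$ is a polynomial with $\deg h>\deg q$, then one of $q\pm\epsilon h$ has negative leading coefficient, so $h\notin\cO(q)$. Hence $\cO(q)^\perp$ contains the Legendre polynomial on $[0,1]$ of degree $\deg q+1$, and $q$ is not quasi-interior.

Nevertheless, $\cN(q)=\{0\}$. Let $f\in\cN(q)$, let $h$ be any polynomial, and choose $c>0$ with $cq\pm h>0$ on $[0,1]$. For all large $n$, both polynomials $cq\pm h+x^n$ lie in $\cP^+$, and therefore
\[
  \pm\,h\cdot f+\int_0^1x^nf(x)\,dx\le0 .
\]
The integral tends to zero by dominated convergence, so $h\cdot f=0$. By the Weierstrass approximation theorem, $f$ annihilates all continuous functions and thus vanishes almost everywhere.

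By Theorem \ref{thm: all}, the logarithmic rule $S$ is the only proper scoring rule on $\cP$ with entropy $\Phi$. A remark at the end of Section 4.1 of \citet{O15} says that uniqueness fails at points that are not quasi-interior. The example shows that this remark does not extend to all prediction cones.

\subsection{Quadratic Entropy}

Let $\cP$ be the set of all square-integrable probability densities on $\R^d$, and let $\Phi(p)=(p\cdot p)/(p\cdot1)$. This function is sublinear by the convexity of $u\mapsto u^2$. For $q\in\cP$ and $p\in\cP^+$,
\[
  \Phi(q+tp)=\frac{q\cdot q+2t\,p\cdot q+t^2\,p\cdot p}{1+t\,p\cdot1},
\]
so \eqref{eq: rep} holds with the quadratic score $q^*=2q-q\cdot q$.

The cone contains the indicator of every set of finite positive measure. Hence $\cN(q)$ consists of those $f\in\cL(\cP)$ that are nonpositive and vanish on $\{q>0\}$, almost everywhere in both cases. It contains $-\mathbf 1_{\{q=0\}}$, and so it is trivial exactly when $q>0$ almost everywhere. Thus the proper scoring rules with entropy $\Phi$ are obtained from the quadratic rule by imposing an arbitrary $\cP$-integrable penalty on the outcomes that the forecast rules out. In particular, \eqref{eq: rep} alone does not imply uniqueness.

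\section{Conclusion}\label{sect: conc}

The uniqueness theorem rests on two separate facts. A sublinear function has the same subgradients at $q$ as its directional derivative at $q$. A linear functional that is maximised over the cone at $q$ vanishes along every two-sided direction there. Only the first fact involves the entropy, and only the second involves signed densities. Keeping them apart removes the need for a calculus of directional derivatives and identifies the normal cone as the exact obstruction to uniqueness under \eqref{eq: rep}.

\appendix

\section{Proofs}\label{app: proofs}

\begin{proof}[Proof of Theorem \ref{thm: exist}]
For $p\in\cP^+$ and $\lambda\ge0$, put
\[
  g_p(\lambda)=\Phi(p+\lambda q)-\lambda\Phi(q).
\]
By homogeneity, the quotient in \eqref{eq: der} equals $g_p(1/t)$. The function $g_p$ is nonincreasing, since $\Phi(p+\lambda q+\nu q)\le\Phi(p+\lambda q)+\nu\Phi(q)$ for $\nu>0$. Hence the limit \eqref{eq: der} exists in $\R\cup\{-\infty\}$, and
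\begin{equation}\label{eq: inf}
  \Phi_+'(p,q)=\inf_{\lambda\ge0}\bigl[\Phi(p+\lambda q)-\lambda\Phi(q)\bigr].
\end{equation}
For $p=q$ the bracket is constantly $\Phi(q)$, so the equality in \eqref{eq: crit} says that $q\cdot s=\Phi(q)$. Given this equality, \eqref{eq: inf} turns the inequality in \eqref{eq: crit} into
\[
  (p+\lambda q)\cdot s\le\Phi(p+\lambda q)\qquad\text{for all }p\in\cP^+,\ \lambda\ge0 .
\]
The points $p+\lambda q$ range over exactly $\cP^+$, so this is the subgradient inequality.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm: uniq} and \ref{thm: all}]
By Theorem \ref{thm: exist} and \eqref{eq: rep}, a function $s\in\cL(\cP)$ is a subgradient at $q$ if and only if $f=s-q^*$ satisfies
\[
  p\cdot f\le0\quad\text{for all }p\in\cP^+,\qquad q\cdot f=0,
\]
that is, $f\in\cN(q)$. Since $0\in\cN(q)$, this proves Theorem \ref{thm: all} and shows that $q^*$ is a subgradient.

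For $f\in\cN(q)$ and $h\in\cO(q)$, the choices $p=q\pm\epsilon h$ give $\pm\epsilon\,h\cdot f\le0$, so $h\cdot f=0$. Thus $\cN(q)\subset\cO(q)^\perp$, and Theorem \ref{thm: uniq} follows.
\end{proof}

\section{Some Additional Facts}\label{app: facts}

This appendix serves only for comparison and is not used above. The proof of Theorem 3.2 in \citet{O15} opens by deducing from \eqref{eq: rep} that the derivative is linear on $\cO(q)$, which is written there as a subset of $\cP^+$. That inclusion cannot hold, since $-q\in\cO(q)$. The linearity is nevertheless true, as the following computation shows. It is one of the steps that our proof avoids.

\begin{prop}
If \eqref{eq: rep} holds and $h\in\cO(q)$, then
\[
  \lim_{\tau\to0^+}\frac{\Phi(q+\tau h)-\Phi(q)}{\tau}=h\cdot q^*.
\]
\end{prop}

\begin{proof}
Choose $\epsilon>0$ with $p=q+\epsilon h\in\cP^+$, and set $\tau=\epsilon t/(1+t)$ for $t>0$. Then $q+tp=(1+t)(q+\tau h)$, and homogeneity gives
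\[
  \frac{\Phi(q+tp)-\Phi(q)}{t}=\Phi(q)+\epsilon\,\frac{\Phi(q+\tau h)-\Phi(q)}{\tau}.
\]
As $t\to0^+$, the left side tends to $p\cdot q^*=\Phi(q)+\epsilon\,h\cdot q^*$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Borwein and Lewis(1992)]{BL}
J.~M. Borwein and A.~S. Lewis. Partially finite convex programming, Part I: Quasi relative interiors and duality theory. \emph{Mathematical Programming}, 57:15--48, 1992.

\bibitem[Ekeland and T\'emam(1999)]{ET}
I. Ekeland and R. T\'emam. \emph{Convex Analysis and Variational Problems}. SIAM, 1999.

\bibitem[Gneiting and Raftery(2007)]{GR}
T. Gneiting and A.~E. Raftery. Strictly proper scoring rules, prediction, and estimation. \emph{Journal of the American Statistical Association}, 102:359--378, 2007.

\bibitem[Hendrickson and Buehler(1971)]{HB}
A.~D. Hendrickson and R.~J. Buehler. Proper scores for probability forecasters. \emph{Annals of Mathematical Statistics}, 42:1916--1921, 1971.

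\bibitem[McCarthy(1956)]{McC}
J. McCarthy. Measures of the value of information. \emph{Proceedings of the National Academy of Sciences}, 42:654--655, 1956.

\bibitem[Ovcharov(2015)]{O15}
E.~Y. Ovcharov. Existence and uniqueness of proper scoring rules. arXiv:1502.01269, 2015.

\bibitem[Ovcharov(2018)]{O18}
E.~Y. Ovcharov. Proper scoring rules and Bregman divergence. \emph{Bernoulli}, 24:53--79, 2018. Section numbers refer to arXiv:1502.01178.

\bibitem[Rockafellar(1970)]{Rock}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Simons(1970)]{Sim}
S. Simons. Minimal sublinear functionals. \emph{Studia Mathematica}, 37:37--56, 1970.

\bibitem[Verona(1988)]{Ver}
M.~E. Verona. More on the differentiability of convex functions. \emph{Proceedings of the American Mathematical Society}, 103:137--140, 1988.

\bibitem[Waghmare and Ziegel(2025)]{WZ}
K. Waghmare and J. Ziegel. Proper scoring rules for estimation and forecast evaluation. arXiv:2504.01781, 2025.

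\end{thebibliography}

\end{document}
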